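\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A Fibonacci Bound for Steepest Descent\\
under One Half of Quasi \Lnat-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Murota and Shioura defined semi-strictly quasi \Lnat-convex functions on $\Z^n$
by two ordinal conditions, and proved that steepest descent minimizes such a
function in exactly $\mu$ moves, where $\mu$ is a distance from the initial
vector to the nearest minimizer.
We determine how much of this survives when only one condition is kept.
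Under the first condition alone, the algorithm reaches a minimizer within
$(F_{2n+1}-1)\mu$ moves, where $F_k$ is the $k$th Fibonacci number.
This coefficient is optimal up to a factor $1-o(1)$ as $n\to\infty$,
even for functions that are also submodular.
Under the second condition alone, $2\mu$ moves suffice and $2\mu-1$ can occur.
Under a common weakening of the two, the ratio of the number of moves to $\mu$
can be $2^{\Omega(n^2)}$.
\end{abstract}

\section{Results}

We examine how far the assumptions can be relaxed in the theorem of
Murota--Shioura \cite{MS23} on the geodesic property of steepest descent.
That theorem assumes two ordinal versions of translation-submodularity,
which look almost alike.
We show that either version alone makes the algorithm correct,
and that their effects on its speed are very different.
Omitting one costs a factor of two, while omitting the other costs a factor
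exponential in the dimension, which we determine asymptotically.

Throughout, $g:\Z^n\to\RR\cup\{+\infty\}$ is a function that has a minimizer in
$\dom g=\{p\mid g(p)<+\infty\}$.
We write $N=\{1,\dots,n\}$, $e_X$ for the characteristic vector of
$X\subseteq N$, $e_i=e_{\{i\}}$, and $\1=e_N$.
The symbols $\vee$ and $\wedge$ stand for componentwise maximum and minimum.
Given $p,q\in\dom g$ and $\lambda\in\Z_+$, put
\begin{equation}\label{eq:xy}
 x=(p-\lambda\1)\vee q,\qquad y=p\wedge(q+\lambda\1).
\end{equation}
\Lnat-convexity is the inequality $g(x)+g(y)\le g(p)+g(q)$
(see \cite[Section 7.1]{Mbook}).
It has the following ordinal consequences,
each required for all such triples $(p,q,\lambda)$.
\begin{itemize}
\item[(I)] $g(x)<g(p)$, or $g(y)<g(q)$, or both $g(x)=g(p)$ and $g(y)=g(q)$.
\item[(II)] $g(x)<g(q)$, or $g(y)<g(p)$, or both $g(x)=g(q)$ and $g(y)=g(p)$.
\end{itemize}
A function satisfying both is called
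\emph{semi-strictly quasi \Lnat-convex} \cite{MS23}.
For $\lambda=0$, each condition is the quasisubmodularity of
Milgrom--Shannon \cite{MilSha};
see Fujishige--Mizutani \cite{FM26} for related notions on set functions.

The vectors $p\pm e_X$ $(X\subseteq N)$ are called the \emph{neighbors} of $p$.
The algorithm in question is the following \cite[Section 10.3.1]{Mbook}.

\medskip
\noindent
{\bf Algorithm} {\sc SteepestDescent}\\
Step 0: Start from a given vector $p=p^\circ\in\dom g$.\\
Step 1: Choose a neighbor $p'$ of $p$ with the least value of $g$.\\
Step 2: If $g(p')=g(p)$, return $p$.\\
Step 3: Replace $p$ by $p'$ and repeat from Step 1.
\medskip

Ties in Step 1 are broken arbitrarily.
An execution of Step 3 is a \emph{move}, so the number of iterations is the
number of moves plus one.
With $\|q\|_\infty^{\pm}=\max_{i\in N}\max(0,\pm q(i))$, let
\[
 \mu(p)=\min\{\|q-p\|_\infty^++\|q-p\|_\infty^-\mid q\in\arg\min g\}.
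\]
For \Lnat-convex functions, the number of moves was bounded in terms of the size
of $\dom g$ by Murota \cite{M03} and Kolmogorov--Shioura \cite{KS09},
and was shown to equal $\mu(p^\circ)$ by Murota--Shioura \cite{MS14}.
Theorem 1.2 of \cite{MS23} extends this equality to all functions satisfying
(I) and (II).
We know of no earlier bound in terms of $\mu(p^\circ)$ for
{\sc SteepestDescent} under just one of the two conditions.

Our main results are matching bounds under (I).
Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

\begin{theorem}\label{thm:upper}
If $g$ satisfies {\rm (I)}, then {\sc SteepestDescent} returns a minimizer
after at most $(F_{2n+1}-1)\,\mu(p^\circ)$ moves.
\end{theorem}

\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
For all integers $n\ge10$ and $m\ge3$, there are an integer-valued submodular
function $g$ on a box in $\Z^n$ satisfying {\rm (I)}, and a vector $p^\circ$ with
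$\mu(p^\circ)=m$, for which {\sc SteepestDescent} makes at least
\[
 \Bigl(1-\frac{3n}{F_{n-1}}\Bigr)(F_{2n+1}-1)(m-2)
\]
moves. The function is injective on the box, so no ties occur.
\end{theorem}

\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

Hence, under (I), the supremum of the number of moves divided by $\mu(p^\circ)$ is
\[
 (1-o(1))\,F_{2n+1}=\Theta\Bigl(\Bigl(\frac{3+\sqrt5}{2}\Bigr)^{n}\Bigr)
 \qquad(n\to\infty).
\]
Exponentially many moves can occur already at distance three from the minimizer.
In the example the box is exponentially wide, and the iterates travel
exponentially far away before they return.
A wide box is unavoidable: the proof of Theorem \ref{thm:upper} also bounds
the number of moves by the sum of the side lengths of any box containing $\dom g$.

The exponential growth needs moves in both directions.
The variant {\sc SteepestDescentUp} \cite{MS14} starts below some minimizer
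and considers only the neighbors $p+e_X$ in Step 1. Let
\[
 \hat\mu(p)=\min\{\|q-p\|_\infty\mid q\in\arg\min g,\ q\ge p\}.
\]
Under (I) and (II) this variant makes exactly $\hat\mu(p^\circ)$ moves
\cite[Theorem 1.3]{MS23}. Without (II) it loses a factor of $n$.

\begin{theorem}\label{thm:up}
If $g$ satisfies {\rm (I)} and $p^\circ\in\dom g$ lies below some minimizer,
then {\sc SteepestDescentUp} returns a minimizer after at most
$n\hat\mu(p^\circ)$ moves.
For all $n,m\ge1$, some such instance has $\hat\mu(p^\circ)=m$ and takes at least
$n(m-1)+1$ moves.
\end{theorem}

\begin{proof}
See Section \ref{sec:up}.
\end{proof}

In the proofs of \cite{MS23}, condition (I) enters only through Lemma 2.2 of that
paper. The next theorem shows that (I) cannot be removed, but that its removal
costs only a factor of two.

\begin{theorem}\label{thm:II}
If $g$ satisfies {\rm (II)}, then {\sc SteepestDescent} returns a minimizer
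after at most $2\mu(p^\circ)$ moves.
For every $m\ge1$, some such instance with $n=2$ has $\mu(p^\circ)=m$ and takes
$2m-1$ moves.
\end{theorem}

\begin{proof}
See Section \ref{sec:II}.
\end{proof}

Finally, each of (I) and (II) implies the following condition.
\begin{itemize}
\item[(W)] $\min\{g(x),g(y)\}<\max\{g(p),g(q)\}$, or $g(x)=g(y)=g(p)=g(q)$.
\end{itemize}
For functions with $g(p+\1)=g(p)$, this is the condition (SSQSB$_{\rm w}$) of
Murota--Shioura \cite{MS03}, under which local optimality still implies global
optimality (see also \cite[Section 7.11]{Mbook}).
In this class no bound of the form $C^n\mu(p^\circ)$ holds.

\begin{theorem}\label{thm:W}
Let $n\ge5$ and $m>n^2$ be integers, and put $k=\lfloor(n-1)/4\rfloor$.
There are a function $g:\Z^n\to\RR$ satisfying {\rm (W)} and $g(p+\1)=g(p)$,
and a vector $p^\circ$ with $\mu(p^\circ)=m$, for which every run of
{\sc SteepestDescent} makes at least $2^{k^2}(m-n^2)$ moves.
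\end{theorem}

\begin{proof}
See Section \ref{sec:W}.
\end{proof}

We do not know whether (W) admits any upper bound that depends only on $n$ and
$\mu(p^\circ)$.

\section{Proofs}

We write $[p,q]=\{r\in\Z^n\mid p\le r\le q\}$.
A move from $p$ to $p'$ is \emph{upward} if $p'\ge p$, and \emph{downward}
otherwise. With $\Delta=(p-q-\lambda\1)\vee\0$, the vectors in \eqref{eq:xy} are
\begin{equation}\label{eq:Delta}
 x=q+\Delta,\qquad y=p-\Delta .
\end{equation}
Both lie in $[p\wedge q,p\vee q]$, so (I) and (II) are each preserved when $g$ is
restricted to a box.
Each is also preserved by the \emph{reflection} $g(p)\mapsto g(-p)$,
which exchanges upward and downward moves.

We mostly use (I) in the following form: if one of the differences $g(x)-g(p)$
and $g(y)-g(q)$ is nonnegative (resp.\ positive), then the other is nonpositive
(resp.\ negative).
For (II), the same holds with $g(x)-g(q)$ and $g(y)-g(p)$.

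We begin with three lemmas on functions satisfying (I).

\begin{lemma}\label{lem:local}
Let $g$ satisfy {\rm (I)}.
\begin{itemize}
\item[\rm(a)] If $q,u\in\dom g$, $q\le u$ and $g(q)<g(u)$, then $g(w)<g(u)$ for
some $w\in[(u-\1)\vee q,\,u]$.
\item[\rm(b)] Every $p\in\dom g$ that is not a minimizer has a neighbor of
smaller value.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r$ be a maximal minimizer of $g$ on $[q,u]$.
Since $r\ne u$, maximality gives $g(u\wedge(r+\1))>g(r)$.
By (I) for $(u,r,1)$, we can take $w=(u-\1)\vee r$.

(b) Let $q$ be a minimizer. By (I) for $(p,q,0)$, either $g(p\vee q)<g(p)$ or
$g(p\wedge q)=g(q)<g(p)$. Now apply (a) or its reflection.
\end{proof}

The next lemma handles a run that has reached a vector below a minimizer.

\begin{lemma}\label{lem:end}
Let $g$ satisfy {\rm (I)}, and let $p\le q$ with $q$ a minimizer.
If {\sc SteepestDescent} or {\sc SteepestDescentUp} moves from $p$ to $p'$,
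then some minimizer $q'\ge p'$ satisfies $\|q'-p'\|_1<\|q-p\|_1$.
In particular, at most $\|q-p\|_1$ moves are made from $p$ onward.
\end{lemma}

\begin{proof}
Put $\lambda=0$ if the move is upward and $\lambda=1$ if it is downward. Let
\[
 q'=(q-\lambda\1)\vee p',\qquad r=q\wedge(p'+\lambda\1).
\]
Then $r\in[p,p+\1]$, so $g(r)\ge g(p')$. Also $g(q')\ge g(q)$.
By (I) for $(q,p',\lambda)$, both inequalities are equalities.
Thus $q'$ is a minimizer, and $r\ne p$ because $g(p')<g(p)$.
Since $q'-p'=q-r$ and $p\le r\le q$, the claim follows.
\end{proof}

For the earlier part of a run, we follow the best vectors above and below the
current one. This device comes from the analysis of the \Lnat-convex case by
Kolmogorov--Shioura \cite{KS09}.

Suppose that $g$ satisfies (I), that $\dom g$ is finite, and that $p\in\dom g$.
If $q$ and $q'$ minimize $g$ on $\{r\mid r\ge p\}$, then so does $q\vee q'$,
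by (I) for $(q,q',0)$.
Let $U(p)$ be the largest minimizer of $g$ on this set.
Likewise, let $L(p)$ be the smallest minimizer of $g$ on $\{r\mid r\le p\}$.
The properties of $L$ are obtained from those below by reflection.

\begin{lemma}\label{lem:U}
In this setting the following hold.
\begin{itemize}
\item[\rm(a)] Every minimizer $q$ of $g$ satisfies $q\le U(p)$.
\item[\rm(b)] If {\sc SteepestDescent} moves from $p$ to $p'$, then
$U(p')\le U(p)$.
\item[\rm(c)] If $p$ lies below no minimizer, then $U(p)(i)=p(i)$ for some $i$.
If, in addition, the algorithm moves downward from $p$ to $p'$, then such an $i$
can be chosen with $U(p')(i)<U(p)(i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u=U(p)$. If $q\not\le u$, then $g(u\vee q)>g(u)$.
Hence (I) for $(u,q,0)$ gives
\begin{equation}\label{eq:barrier}
 g(q\wedge u)<g(q)\qquad(q\in\dom g,\ q\not\le u).
\end{equation}
This proves (a).
Since $p'\wedge u$ is a neighbor of $p$, \eqref{eq:barrier} also shows that
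$p'\le u$. Then $U(p')\wedge u\ge p'$, and \eqref{eq:barrier} yields (b).

For (c), we first observe that
\begin{equation}\label{eq:tight}
 q\le u,\ \ g(q)<g(u)\quad\Longrightarrow\quad
 q(i)<u(i)=p(i)\ \text{ for some } i .
\end{equation}
Indeed, the vector $w$ of Lemma \ref{lem:local}(a) cannot satisfy $w\ge p$.
For an index $i$ with $w(i)<p(i)$ we have $q(i)\le w(i)=u(i)-1$ and $p(i)=u(i)$.

By assumption, $u$ is not a minimizer.
Taking a minimizer as $q$ in \eqref{eq:tight} gives the first assertion of (c).
Lemma \ref{lem:local}(a) also provides $w\in[u-\1,u]$ with $g(w)<g(u)$.
If the move is downward, then $w\wedge p'\in[p-\1,p]$, and so
$g(w\wedge p')\ge g(p')$. By (I) for $(w,p',0)$,
\[
 g(U(p'))\le g(w\vee p')\le g(w)<g(u).
\]
In view of (b), we can apply \eqref{eq:tight} to $q=U(p')$.
This gives the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

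By Lemma \ref{lem:local}(b), the algorithm can stop only at a minimizer.
After a translation, we may assume that $\0$ is a minimizer with
\[
 \mu:=\mu(p^\circ)=a+b,\qquad
 a=\|p^\circ\|_\infty^+,\quad b=\|p^\circ\|_\infty^- .
\]
Any finite initial part of a run is also an initial part of a run on the
restriction of $g$ to a box containing that part and $\0$.
It therefore suffices to treat finite $\dom g$.

Let $p^0=p^\circ,p^1,\dots,p^T$ be a complete run, and put $U^t=U(p^t)$ and
$L^t=L(p^t)$. By Lemma \ref{lem:U}, $U^t$ is nonincreasing in $t$,
$L^t$ is nondecreasing, and $L^t\le\0\le U^t$.
Let $\tau\le T$ be the first time at which $p^\tau$ is comparable with some
minimizer.

\medskip
\noindent{\bf [Step 1: charging the moves to $2n$ labels]}\quad
Let $t<\tau$. If the move from $p^t$ is downward, give it a label $(i,+)$ such
that
\[
 U^{t+1}(i)<U^t(i)=p^t(i).
\]
This is possible by Lemma \ref{lem:U}(c).
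If the move is upward, give it a label $(i,-)$ such that
$L^{t+1}(i)>L^t(i)=p^t(i)$.
Let $\nu(\ell)$ be the number of moves with label $\ell$, and define
\begin{align*}
 c(i,+)&=\nu(i,+)+\min\{U^\tau(i),\ \|p^\tau\|_\infty^+\},\\
 c(i,-)&=\nu(i,-)+\min\{-L^\tau(i),\ \|p^\tau\|_\infty^-\}.
\end{align*}
Note that $c(\ell)\ge\nu(\ell)$. We claim that
\begin{equation}\label{eq:charge}
 T\le\sum_\ell c(\ell).
\end{equation}
By reflection, assume that $p^\tau\le q^*$ for a minimizer $q^*$.
Put $\lambda=\|p^\tau\|_\infty^+$.
By (I) for $(q^*,\0,\lambda)$, the vector $q=q^*\wedge\lambda\1$ is a minimizer,
and $p^\tau\le q\le\lambda\1$.
Both $p^\tau$ and $q$ lie in $[L^\tau,U^\tau]$, so
\[
 q(i)-p^\tau(i)\le
 \min\{U^\tau(i),\|p^\tau\|_\infty^+\}+\min\{-L^\tau(i),\|p^\tau\|_\infty^-\}.
\]
Lemma \ref{lem:end} gives $T-\tau\le\|q-p^\tau\|_1$, and
$\tau=\sum_\ell\nu(\ell)$. This proves \eqref{eq:charge}.

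\medskip
\noindent{\bf [Step 2: bounding a single charge]}\quad
Let $t(\ell)$ be the least $t$ such that the move from $p^t$ has label $\ell$,
and let $t(\ell)=\tau$ if $\ell$ is unused.
Every move with label $(i,+)$ lowers the $i$th component of $U$. Hence
\begin{equation}\label{eq:cU}
 c(i,+)\le U^t(i)\qquad(0\le t\le t(i,+)),
\end{equation}
and likewise $c(i,-)\le-L^t(i)$ for $0\le t\le t(i,-)$.
In particular $T\le\|U^0-L^0\|_1$, which is the bound by side lengths mentioned
in Section 1.

Let $t=t(i,+)$. If the label is used, then $c(i,+)\le U^t(i)=p^t(i)$.
If it is unused, then $c(i,+)\le\|p^\tau\|_\infty^+$ by definition.
In both cases $c(i,+)\le\|p^t\|_\infty^+$, and this is at most $a$ plus the
number of upward moves before time $t$.
Together with the reflected statement, this gives
\begin{equation}\label{eq:rec}
 c(i,+)\le a+\!\!\sum_{j:\,t(j,-)<t(i,+)}\!\!c(j,-),\qquad
 c(i,-)\le b+\!\!\sum_{j:\,t(j,+)<t(i,-)}\!\!c(j,+).
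\end{equation}
Moreover, some label of sign $+$ has charge at most $a$.
For $\tau=0$ this is clear, and for $\tau>0$ it follows from
Lemma \ref{lem:U}(c) at $p^0$ and \eqref{eq:cU} with $t=0$.
Similarly, some label of sign $-$ has charge at most $b$.

\medskip
\noindent{\bf [Step 3: the Fibonacci recursion]}\quad
List these two labels first, and the others in nondecreasing order of $t(\ell)$.
Among the first $k$ labels, let $P_k$ be $a$ plus the total charge of those of
sign $-$, and let $Q_k$ be $b$ plus the total charge of those of sign $+$.
Then $P_2,Q_2\le\mu$.
By \eqref{eq:rec}, for $k\ge2$ the next label either adds at most $P_k$ to $Q_k$,
or adds at most $Q_k$ to $P_k$.
Thus $M_k=\max(P_k,Q_k)$ and $S_k=P_k+Q_k$ satisfy
\[
 M_{k+1}\le S_k,\qquad S_{k+1}\le S_k+M_k .
\]
By induction, $M_k\le F_k\mu$ and $S_k\le F_{k+1}\mu$ for $2\le k\le2n$.
Now \eqref{eq:charge} gives $T\le S_{2n}-\mu\le(F_{2n+1}-1)\mu$.
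\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The preceding proof indicates what a worst case must look like.
The $2n$ labels should be used with alternating signs, and each coordinate should
drift away from the minimizer until its turn comes.
We first construct a family of functions that allows this behavior.

\medskip
\noindent{\bf [Step 1: a family of functions satisfying (I)]}\quad
Fix an integer $K\ge1$ and let $D=[-K\1,K\1]$.
A \emph{test} is a triple $(i,s,\theta)$ consisting of a coordinate $i\in N$,
a sign $s\in\{+1,-1\}$, and a threshold $\theta\in\{0,1\}$.
Consider a list of tests $(i_j,s_j,\theta_j)$, $j=1,\dots,J$,
that includes $(i,+1,0)$ and $(i,-1,0)$ for every $i$. Put
\[
 z_j(p)=s_j\,p(i_j)-\theta_j .
\]
Test $j$ is \emph{violated} at $p$ if $z_j(p)>0$.
It is \emph{reversed} at $p$ if some earlier test with the same sign and a
different coordinate is violated at $p$. For $p\in D$ define
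\begin{equation}\label{eq:g}
 \psi_j(p)=
 \begin{cases}
  2K-z_j(p)&\text{if $j$ is reversed at $p$},\\
  \max(z_j(p),0)&\text{otherwise},
 \end{cases}
 \qquad
 g(p)=\sum_{j=1}^J(3K+2)^{J-j}\psi_j(p),
\end{equation}
and put $g=+\infty$ outside $D$.
Since $0\le\psi_j\le3K+1$, comparing values of $g$ amounts to comparing the
sequences $(\psi_1,\dots,\psi_J)$ lexicographically.
Induction on $j$ gives the following fact.
\begin{itemize}
\item[$(*)$]
Suppose that $\psi_l(p)=\psi_l(q)$ for all $l<j$.
Then the same tests $l<j$ are violated at $p$ and at $q$, and the same tests
$l\le j$ are reversed.
A test $l<j$ with $p(i_l)\ne q(i_l)$ is violated at neither vector.
\end{itemize}

\begin{lemma}\label{lem:family}
The function \eqref{eq:g} is injective and submodular on $D$,
has $\0$ as its minimizer, and satisfies {\rm (I)}.
\end{lemma}

\begin{proof}
Suppose that $g(p)=g(q)$ and $p(i)\ne q(i)$.
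By $(*)$, neither vector violates either of the tests $(i,\pm1,0)$.
Hence $p(i)=q(i)=0$, a contradiction. So $g$ is injective on $D$.
Clearly $g\ge0=g(\0)$.

Let $\rho_j(p)\in\{0,1\}$ indicate whether $j$ is reversed at $p$. Then
\[
 \psi_j=\max(z_j,0)+\rho_j\cdot\bigl(2K-z_j-\max(z_j,0)\bigr).
\]
Suppose that $s_j=+1$.
The function $\rho_j$ is nondecreasing and does not depend on $p(i_j)$.
It is submodular, because $\rho_j(p\vee q)=\max(\rho_j(p),\rho_j(q))$.
Its multiplier is a nonnegative nonincreasing function of $p(i_j)$ alone.
Hence all mixed second differences of $\psi_j$ are nonpositive,
and $\psi_j$ is submodular on $D$.
The case $s_j=-1$ follows by reflection. Thus $g$ is submodular.

We turn to (I), using \eqref{eq:Delta}. If $y=q$, then $x=p$ and (I) holds.
By injectivity, it remains to show that $g(y)>g(q)$ implies
$g(y+\Delta)>g(q+\Delta)$.
We have $y-q\le\lambda\1$, with equality on the support of $\Delta$.
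Adding $\Delta$ one unit vector at a time, we reduce to the following claim.
\begin{quote}
Let $v$, $w$, $v'=v+e_k$ and $w'=w+e_k$ lie in $D$, where $v-w\le\lambda\1$ and
$v(k)-w(k)=\lambda\ge0$. If $g(v)>g(w)$, then $g(v')>g(w')$.
\end{quote}
Let $j$ be the first index at which one of
\[
 \delta=\psi_j(v)-\psi_j(w),\qquad\delta'=\psi_j(v')-\psi_j(w')
\]
is nonzero. Then $\delta\ge0$, and it suffices to prove $\delta'\ge\delta$.
By $(*)$, test $j$ has the same status (reversed or not) at $v$ and $w$,
and the same status at $v'$ and $w'$.

Suppose that $\lambda>0$.
By $(*)$, an earlier test on coordinate $k$ is violated at none of the four
vectors. Hence $j$ has the same status at all four, and there $\psi_j$ is given by
a single convex function of coordinate $i_j$.
If $i_j\ne k$, then $\delta'=\delta$.
If $i_j=k$, then $\delta'\ge\delta$ by convexity and $v(k)>w(k)$.

Suppose that $\lambda=0$. Then $v\le w$, and $i_j\ne k$, since otherwise
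$\delta=\delta'=0$.
If adding $e_k$ does not change the status of $j$, then $\delta'=\delta$.
Otherwise, either $s_j=+1$ and $j$ becomes reversed, or $s_j=-1$ and $j$ ceases to
be reversed.
In both cases the formula for $\psi_j$ changes from a nondecreasing to a
nonincreasing function of coordinate $i_j$. Therefore $\delta\le0\le\delta'$.
\end{proof}

For these functions, a proposed move can be checked one coordinate at a time.

\begin{lemma}\label{lem:move}
Let $p\ne\0$ have all its neighbors in $D$.
Let $s$ be the sign of the first test violated at $p$, and let $p'=p-se_X$.
For each $i$, evaluate the functions $\psi_j$ with $i_j=i$ at the two candidate
values $p(i)$ and $p(i)-s$, giving every test the status that it has at $p'$.
Suppose that, for each $i$, the first of these functions that distinguishes the
two candidates is smaller at $p'(i)$.
Then {\sc SteepestDescent} moves from $p$ to $p'$.
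\end{lemma}

\begin{proof}
Let $j$ be the first test violated at $p$.
At $p-se_{i_j}$ we have $\psi_1=\dots=\psi_{j-1}=0$ and $\psi_j=z_j(p)-1$.
At any $p+se_Y$ with $\psi_1=\dots=\psi_{j-1}=0$ we have $\psi_j\ge z_j(p)$.
So the best neighbor has the form $q=p-se_Y$.

For such a $q\ne p'$, let $l$ be the first index with $\psi_l(q)\ne\psi_l(p')$.
By $(*)$, tests $1,\dots,l$ have the same status at $q$ as at $p'$.
Hence $q(i_l)\ne p'(i_l)$, and $l$ is the first test that distinguishes the
candidates for coordinate $i_l$.
By assumption $\psi_l(q)>\psi_l(p')$, and so $g(q)>g(p')$.
\end{proof}

\noindent{\bf [Step 2: the instance]}\quad
We give each coordinate $k\in N$ two \emph{roles}, numbered $k$ and $k^*$, where
\[
 k^*=\begin{cases}
  k+n&\text{if $n$ is odd},\\
  k+n+(-1)^{k-1}&\text{if $n$ is even}.
 \end{cases}
\]
Every $r\in\{1,\dots,2n\}$ is then a role of exactly one coordinate $\kappa(r)$.
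The difference $k^*-k$ is odd and at least $n-1$. Put
\[
 \sigma_r=(-1)^{r-1},\qquad h_r(p)=\sigma_r\,p(\kappa(r)).
\]
Thus $h_{k^*}=-h_k$, and distinct roles of equal sign belong to distinct
coordinates.

Let $A_r=(\kappa(r),\sigma_r,1)$ and $B_r=(\kappa(r),\sigma_r,0)$.
These tests are violated when $h_r\ge2$ and when $h_r\ge1$, respectively.
Define $g$ by \eqref{eq:g} with $K=F_{2n+1}m$ and the list
\[
 A_1,\ A_2,\ B_1,\ A_3,\ B_2,\ \dots,\ A_{2n},\ B_{2n-1},\ B_{2n}.
\]
Let $p^\circ(k)=1$ for odd $k$ and $p^\circ(k)=-(m-1)$ for even $k$.
Then $\mu(p^\circ)=m$.
By Theorem \ref{thm:upper}, all neighbors of all iterates lie in $D$.

\medskip
\noindent{\bf [Step 3: the moves]}\quad
For $2\le r\le2n$, say that $p$ is \emph{in phase $r$} if
\begin{equation}\label{eq:phase}
 h_l(p)\le0\ \ (l\le r-3),\qquad h_{r-2}(p)\le1,\qquad
 h_{r-1}(p)=1,\qquad h_r(p)\ge2,
\end{equation}
where conditions on nonpositive indices are void.
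The vector $p^\circ$ is in phase $2$.
A role $l\ge r+1$ is \emph{waiting} in phase $r$ if $l\le n$, or if $l=k^*$ with
$k\le r-2$.
We claim that the move from an iterate $p$ in phase $r$ acts as follows.
\begin{itemize}
\item[(i)] $h_r$ decreases by one, and $h_{r-1}$ is unchanged.
\item[(ii)] For a waiting role $l$, the value $h_l$ increases by one if $l-r$ is
odd, and is unchanged if $l-r$ is even.
\item[(iii)] Every coordinate $k$ with $k^*\le r-2$ is zero after the move.
\end{itemize}

Each coordinate is covered by exactly one rule.
By \eqref{eq:phase}, a coordinate in (iii) is already zero unless $k^*=r-2$ and
$h_{r-2}(p)=1$.
So the rules define a neighbor of the form $p'=p-\sigma_re_X$.
This neighbor satisfies
\begin{equation}\label{eq:clean}
 h_l(p')\le0\qquad(l\le r-2).
\end{equation}
For the roles of a coordinate in (iii), this is clear.
Otherwise $l=k\le n$ and $k^*\ge r-1$.
If $k^*\in\{r-1,r\}$, then $h_k(p')=-h_{k^*}(p')\le-1$.
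If $k^*\ge r+1$, then $k^*$ is waiting, so $h_k$ does not increase.
Moreover, $h_k$ decreases if $k=r-2$, because $k^*-r$ is then odd.
This proves \eqref{eq:clean}.

By \eqref{eq:clean} and $h_{r-1}(p')=1$, no test before $A_r$ is violated at $p'$.
Hence all these tests have value zero at $p'$, and $A_r$ is not reversed.
On the other hand, $B_{r-1}$ and $B_r$ are violated at $p'$,
so every $A_l$ with $l\ge r+1$ is reversed.

We now check the hypothesis of Lemma \ref{lem:move}.
The first test violated at $p$ is $B_{r-2}$ or $A_r$, and it has sign $\sigma_r$.
A test before $A_r$ never favors the rejected candidate, since it has value zero
at the chosen one.
So it suffices to find, on each coordinate, a test that strictly favors $p'$ and
whose predecessors on that coordinate all come before $A_r$.
\begin{itemize}
\item On $\kappa(r-1)$ take $A_{r-1}$. The rejected candidate has $h_{r-1}=2$.
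\item On $\kappa(r)$ take $A_r$. The rejected candidate has the larger value
of $h_r$, which is at least $2$.
\item For a waiting role $l$ take $A_l$. It is reversed, so it favors the
candidate with the larger $h_l$, which is the one chosen in (ii).
\item For a coordinate $k$ in (iii), the rejected candidate is nonzero and
violates $B_k$ or $B_{k^*}$. Take that test.
\end{itemize}
This proves the claim.

\medskip
\noindent{\bf [Step 4: counting]}\quad
By (i) and \eqref{eq:clean}, the run stays in phase $r$ until $h_r=1$.
It is then in phase $r+1$, provided that $r<2n$ and $h_{r+1}\ge2$.
Put $d=m-2$ and $t_2=d$.
For $r\ge3$, let $t_r$ be the value of $h_r-1$ at the end of phase $r-1$.
If $t_2,\dots,t_r$ are positive, then phase $r$ takes place and consists of $t_r$
moves.

For $r\le n$, rule (ii) gives
\[
 t_r=h_r(p^\circ)-1+\sum_{2\le l<r,\ r-l\text{ odd}}t_l .
\]
Hence $t_3=d$ and $t_r=t_{r-1}+t_{r-2}$ for $4\le r\le n$.
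So $t_r=F_{r-1}d$ for $2\le r\le n$.

Next let $r=k^*$. At the end of phase $k+1$ we have $h_r=-h_k=-1$,
and role $r$ is waiting in phases $k+2,\dots,r-1$. Therefore
\begin{equation}\label{eq:second}
 t_r=-2+t_{k+2}+t_{k+4}+\dots+t_{r-1}.
\end{equation}
Put $\varepsilon=3/F_{n-1}$. Since $n\ge10$, we have $n\varepsilon<1$.
We show by induction that
\begin{equation}\label{eq:tr}
 t_r\ge\bigl(1-(r-n)\varepsilon\bigr)F_{r-1}d>0\qquad(n\le r\le2n).
\end{equation}
The case $r=n$ is already known.
Let $r=k^*>n$ and $\gamma=1-(r-1-n)\varepsilon\in(0,1]$,
so that $t_l\ge\gamma F_{l-1}d$ for $2\le l<r$. We have
\[
 F_{k+1}+F_{k+3}+\dots+F_{r-2}=F_{r-1}-F_k,\qquad
 F_{r-1}\ge F_{k+n-2}\ge F_kF_{n-1}.
\]
With \eqref{eq:second}, these give
\[
 t_r\ge\gamma(F_{r-1}-F_k)d-2\ge\gamma F_{r-1}d-3F_kd
 \ge(\gamma-\varepsilon)F_{r-1}d,
\]
which is \eqref{eq:tr}.
Thus all phases take place, and the number of moves is at least
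\[
 \sum_{r=2}^{2n}t_r\ \ge\ (1-n\varepsilon)\,d\sum_{r=2}^{2n}F_{r-1}
 \ =\ (1-n\varepsilon)(F_{2n+1}-1)(m-2).
\]
Together with Lemma \ref{lem:family}, this proves the theorem.
\qed

\subsection{Proof of Theorem \ref{thm:up}}\label{sec:up}

By Lemma \ref{lem:end}, every iterate lies below a minimizer, and there are at
most $n\hat\mu(p^\circ)$ moves.
By the reflection of Lemma \ref{lem:local}(a), the last iterate is a minimizer.

For the lower bound, use \eqref{eq:g} with $K=m$ and the list
\[
 (1,-1,0),\dots,(n,-1,0),\ (1,+1,0),\dots,(n,+1,0).
\]
Let $p^\circ=-m\1$, so that $\hat\mu(p^\circ)=m$.
Suppose that a move to $p'$ raises coordinate $i+1$ although $p'(i)<0$.
Then $\psi_1,\dots,\psi_i$ agree at $p'$ and $p'-e_{i+1}$,
and test $i+1$ is reversed at both.
This gives $g(p'-e_{i+1})<g(p')$, contrary to the choice of $p'$.
Hence the first increase of coordinate $i+1$ occurs no earlier than the $m$th
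increase of coordinate $i$.
Reaching $\0$ therefore takes at least $n(m-1)+1$ moves.
\qed

\subsection{Proof of Theorem \ref{thm:II}}\label{sec:II}

The upper bound is an ordinal adaptation of the argument of \cite{KS09}.
We need the following lemma.

\begin{lemma}\label{lem:II}
Let $g$ satisfy {\rm (II)}, let $p,q\in\dom g$, and let $p'$ minimize $g$ on
$[p,p+\1]$.
If $-a\1\le q-p\le b\1$ with $a,b\in\Z_+$, then some $q'$ with $g(q')\le g(q)$
satisfies $-a\1\le q'-p'\le\max(b-1,0)\,\1$.
\end{lemma}

\begin{proof}
Put $r=(p'-a\1)\vee q$.
Since $p'\wedge(q+a\1)\in[p,p+\1]$, condition (II) for $(p',q,a)$ gives
$g(r)\le g(q)$. If $b=0$, take $q'=r$.
If $b\ge1$, then $r\le p+b\1$, and so $(r-(b-1)\1)\vee p'\in[p,p+\1]$.
By (II) for $(r,p',b-1)$, we can take $q'=r\wedge(p'+(b-1)\1)$.
\end{proof}

Suppose that the algorithm stops at $p$.
Starting from a minimizer $q$, apply Lemma \ref{lem:II} and its reflection
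repeatedly with $p'=p$.
This reduces $a$ and $b$ to zero, so $p$ is a minimizer.

Let $\eta(p)$ be the least $\eta\in\Z_+$ such that some $u\in[p,p+\eta\1]$
minimizes $g$ on $\{q\mid q\ge p\}$.
As before, assume that $\0$ is a minimizer and $-b\1\le p^\circ\le a\1$,
where $a,b\in\Z_+$ and $a+b=\mu(p^\circ)$.
For $q\in\dom g$ with $q\ge p^\circ$, condition (II) for $(q,\0,a)$ gives
$g(q\wedge a\1)\le g(q)$.
Hence $\eta(p^\circ)$ exists and is at most $\mu(p^\circ)$.

Consider a move from $p$ to $p'$, with $\eta=\eta(p)$ and $u$ as above.
If the move is upward, then $\eta\ge1$, and Lemma \ref{lem:II} with
$(q,a,b)=(u,0,\eta)$ gives $\eta(p')\le\eta-1$.
If the move is downward, take any $q\in\dom g$ with $q\ge p'$, and put
$r=q\wedge u\in[p',p+\eta\1]$.
Since $g(q\vee u)\ge g(u)$, condition (II) for $(q,u,0)$ gives $g(r)\le g(q)$.
The vector $(r-\eta\1)\vee p'\in[p',p]$ is a neighbor of $p$,
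so (II) for $(r,p',\eta)$ gives
\[
 g(r\wedge(p'+\eta\1))\le g(r)\le g(q).
\]
Thus $\eta(p')\le\eta$.
It follows that there are at most $\mu(p^\circ)$ upward moves.
By reflection, there are also at most $\mu(p^\circ)$ downward moves.

For the example, let $\dom g=\{p\in\Z^2\mid0\le p(2)\le p(1)\le m\}$.
Put $\delta(p)=p(1)-p(2)$ and
\[
 g(p)=\begin{cases}
  p(1)&\text{if }\delta(p)=0,\\
  (2m+1)\delta(p)-p(1)&\text{if }\delta(p)\ge1.
 \end{cases}
\]
The domain is closed under the operations \eqref{eq:xy},
and a smaller value of $\delta$ always gives a smaller value of $g$.
To verify (II), use \eqref{eq:Delta}.
If $\Delta(1)>\Delta(2)$, then $g(y)<g(p)$.
If $\Delta(1)<\Delta(2)$, then $g(x)<g(q)$.
If $\Delta(1)=\Delta(2)>0$, then all four vectors lie on one line parallel to
$\1$. Since $g$ is affine on this line, $g(x)-g(q)=-(g(y)-g(p))$.
The case $\Delta=\0$ is trivial.

The unique minimizer is $\0$, and $p^\circ=(m,0)$ has $\mu(p^\circ)=m$.
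The run is
\[
 (m,0),(m,1),\dots,(m,m-1),\ (m-1,m-1),(m-2,m-2),\dots,(0,0),
\]
which has $2m-1$ moves.
\qed

\subsection{Proof of Theorem \ref{thm:W}}\label{sec:W}

We first give a sufficient condition for a path to be followed by the algorithm.

\begin{lemma}\label{lem:realize}
Let $p^0,\dots,p^T\in\Z^n$ satisfy $p^t-p^{t-1}\in\{0,1\}^n$.
Suppose that for each $t=1,\dots,T$ there is a function $d_t(p)=p(i_t)-p(j_t)$
with
\[
 d_t(p^{t-1})-1=d_t(p^t)>0,\qquad d_t(p^s)<d_t(p^t)\quad(t<s\le T).
\]
Then there is a function $g:\Z^n\to\RR$ satisfying {\rm (W)} and $g(p+\1)=g(p)$,
whose minimizers are the multiples of $\1$, such that every run of
{\sc SteepestDescent} from $p^0$ begins with $p^0,\dots,p^T$ modulo multiples
of $\1$.
\end{lemma}

\begin{proof}
Let $t(p)$ be the least $t\in\{1,\dots,T\}$ with $d_t(p)\ge d_t(p^t)$,
and let $t(p)=T+1$ if there is none.
Put $d_{T+1}=0$, $p^{T+1}=\0$, and $\omega(p)=\max_ip(i)-\min_ip(i)$.
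Assign to $p$ the \emph{key}
\[
 \bigl(-t,\ d_t(p),\ \omega(p-p^t)\bigr),\qquad\text{where }t=t(p).
\]
Every countable total order embeds in $\RR$.
So we can choose a real-valued $g$ that orders the vectors exactly as their keys
are ordered lexicographically.
Then $g(p+\1)=g(p)$. Since $t(\0)=T+1$, the minimizers are the multiples of $\1$.

For $1\le t\le T$ we have $t(p^t)=t$, and every neighbor $q$ of $p^{t-1}$
satisfies $d_t(q)\ge d_t(p^t)$.
Hence $g(q)\ge g(p^t)$, with equality only if $q-p^t$ is a multiple of $\1$.
In particular $g(p^{t-1})>g(p^t)$. This proves the assertion about runs.

To verify (W), note that for every $s$ the values $d_s(x)$ and $d_s(y)$ lie
between $d_s(p)$ and $d_s(q)$, and have the same sum as these.
Put $t=\min(t(p),t(q))$. Then $t(x),t(y)\ge t$.
If $d_t(p)\ne d_t(q)$, then the one of $p,q$ with the larger $d_t$ has index $t$.
One of $x,y$ has a smaller $d_t$ than this vector, and hence a smaller key.
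If $d_t(p)=d_t(q)$, then the first two entries of all four keys agree.
The function $\omega$ is submodular and invariant under adding $\1$, so
\[
 \omega(x-p^t)+\omega(y-p^t)\le\omega(p-p^t)+\omega(q-p^t).
\]
This implies (W).
\end{proof}

Partition $N$ into a set $C$ of $2k+1$ \emph{columns} and a set $R$ of at least
$2k$ \emph{rows}.
We build an auxiliary path from $(m-n^2)e_R$, each step of which raises some
coordinates by one.
The path has $k$ stages. Each stage is divided into \emph{segments},
and each segment is named by a row and a column.
At the end of each stage two rows \emph{retire} and are never raised again.

At the start of a stage all columns have a common value, from which we measure
heights during the stage. All unretired rows have a common height $H$.
Choose two unretired rows $\alpha,\alpha'$, and perform the following round for
$h=H,2H,\dots,2^{k-1}H$.
Before the round, the \emph{top group}, which consists of the unretired rows and
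the columns already used in this stage, is at height $h$.
The unused columns are at height $0$. Choose two unused columns $\beta,\beta'$.
\begin{itemize}
\item Segment $(\alpha,\beta)$ has $h$ steps.
Each raises $\beta$ and all members of the top group except $\alpha$.
\item Segment $(\alpha',\beta')$ has $2h$ steps.
Each raises $\beta'$, and the first $h$ also raise $\alpha$ and $\beta$.
\end{itemize}
After the round, the top group, now including $\beta$ and $\beta'$,
is at height $2h$.

After $k$ rounds, one unused column $\beta$ remains.
The stage ends with a segment $(\alpha,\beta)$ of $2^kH$ steps,
each raising $\beta$ and the unretired rows other than $\alpha,\alpha'$.
Then $\alpha$ and $\alpha'$ retire.
All columns are now at height $2^kH$, and the unretired rows are at height
$2^{k+1}H$. So the next stage starts with $2^kH$ in place of $H$.
The whole path has $k(2k+1)<n^2$ segments, and its last segment has
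$2^{k^2}(m-n^2)$ steps.

During a segment $(i,j)$, the difference $p(i)-p(j)$ falls by one at each step
and ends at zero. It never becomes positive again.
Indeed, for the rest of the stage, $\alpha'$ moves together with its partner
columns, and $\alpha$ never rises above its own partner columns.
After the stage, neither row moves.

Now start from $p^0=me_R$ instead, use the same steps, and insert an extra step
$e_C$ before each segment.
For a vector $p^t$ reached by a step of segment $(i,j)$, or by the extra step just
before it, put $d_t(p)=p(i)-p(j)$.
After $l$ extra steps, every difference between a row and a column exceeds its
value on the auxiliary path by $n^2-l>0$.
Hence $d_t$ falls by one in the step to $p^t$, is positive at $p^t$,
and is strictly smaller at all later vectors.
So Lemma \ref{lem:realize} applies.
The minimizers of the resulting function are the multiples of $\1$,
and therefore $p^\circ=me_R$ has $\mu(p^\circ)=m$.
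\qed

\end{document}
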